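# RULING OUT AFFINE COORDINATES WITH HALF-TURNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Möbius memories update a bounded matrix state by linear-fractional writes. A recent theorem shows that finitely many such writes cannot all become affine under a continuous injective encoding of the same dimension. Its proof makes the encoding analytic and then applies the representation theory of semisimple Lie algebras. We give a short proof that takes no derivative and uses no Lie theory. If the writes were affine, half-turns would force the encoding to be odd on one-column states, and the squares of two noncommuting writes would act as translations. The argument gives the full theorem and needs only $2V$ writes at one key, in place of $4VK$.

## 1 INTRODUCTION

A memory update that looks nonlinear may be affine in other coordinates. To separate a family of writes from affine recurrences with the same state size, one must therefore exclude all changes of coordinates at once. *Learning to Remember with Möbius Updates* (Anonymous, 2027, Proposition 1) does so for Möbius writes on $V\times K$ matrices. The difficulty is that the encoding is only continuous, the writes are finitely many and chosen before the encoding, and errors are measured only on a subball. We ask whether the obstruction can be seen directly under these hypotheses.

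The original proof first recovers a smooth setting. It reorders long products of writes to reach every small strength, builds one-parameter affine groups, and invokes their automatic smoothness. It then shows that the encoding is analytic and applies the constant-rank theorem. Finally, it generates an action of $\mathfrak{so}(V,K)$ by brackets and uses semisimplicity and Weyl's complete reducibility theorem.

We replace all of these steps by one $3\times3$ computation and a midpoint argument. The only substantial outside result is invariance of domain, which the original proof also uses. Section 2 defines the writes, Section 3 states the result and outlines the argument, and Appendices A.1 and A.2 give the complete proof.

## 2 What a coordinate write does

Let $\mathbb B=\{X\in\mathbb R^{V\times K}:\|X\|<1\}$ and $\mathbb B_r=\{X:\|X\|\le r\}$, in the spectral norm. The group $O(V,K)$ preserves the form $\|v\|^2-\|w\|^2$ on $\mathbb R^V\oplus\mathbb R^K$, whose coordinate vectors we call $e_1,\dots,e_V,f_1,\dots,f_K$. The graphs $\{(Xw,w):w\in\mathbb R^K\}$ of states $X\in\mathbb B$ are exactly the $K$-dimensional subspaces on which the form is negative definite. The group permutes these subspaces, which gives a jointly continuous action on $\mathbb B$,

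$$\begin{pmatrix}A&B\\C&D\end{pmatrix}\cdot X=(AX+B)(CX+D)^{-1}.$$

We identify $R\in SO(V)$ with $\operatorname{diag}(R,I_K)$, which acts by $X\mapsto RX$.

The *coordinate write* $g_{i\ell}(t)$ of strength $t$ equals $\left(\begin{smallmatrix}\cosh t&\sinh t\\ \sinh t&\cosh t\end{smallmatrix}\right)$ on the span of $e_i,f_\ell$ and fixes the other coordinate vectors. These are the coordinate writes of Anonymous (2027, Appendix B.6). We need only the key $f=f_1$, and put $g_i(t)=g_{i1}(t)$.

**One-column states are preserved.** Call a state $xf^\top$ with $x\in\mathbb R^V$ a *one-column state*. These are the states whose graphs contain $f_2,\dots,f_K$. Each $g_i(t)$ fixes those vectors, so it maps one-column states to one-column states.

**Negation reverses a write.** The matrix $J=\operatorname{diag}(-I_V,I_K)$ acts by $X\mapsto-X$. A coordinate write $a$ is symmetric and preserves the form, so $aJa=J$. Hence

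$$a\cdot\big(-(a\cdot X)\big)=-X. \tag{1}$$

## 3 Geometry of the affine gap

For an encoding $F:\mathbb B\to\mathbb R^n$ and a finite set $\mathcal S$ of writes, define the gap

$$\delta_{F,r}(\mathcal S)=\inf_{\{\Psi_a\}}\ \max_{a\in\mathcal S}\ \sup_{X\in\mathbb B_r}\|\Psi_a(F(X))-F(a\cdot X)\|_2,$$

where the $\Psi_a$ range independently over all affine maps of $\mathbb R^n$.

**Proposition 1.** *Suppose $V\ge2$, $K\ge1$, $n=VK$ and $0<r<1$. There are strengths $0<s<t$ such that the $2V$ coordinate writes*

$$\mathcal T_r=\{g_i(s),\,g_i(t):1\le i\le V\}$$

*satisfy $\delta_{F,r}(\mathcal T_r)>0$ for every continuous injective $F:\mathbb B\to\mathbb R^n$.*

Adding writes cannot lower the gap. The $4VK$ writes $g_{i\ell}(\pm s),g_{i\ell}(\pm t)$ therefore have a positive gap for every such $F$, which is the original statement.

**Rotations, oddness, translations.** Suppose the gap vanishes, and normalize $F(0)=0$. Two suitable products of two writes differ by an irrational rotation (Appendix A.1), so every rotation of the value space acts linearly on the encoded states. For a one-column state $X$, the vector $F(X)+F(-X)$ is then fixed by every half-turn that negates $X$, and this forces it to vanish. By (1), the square of each write now acts as a translation. Translations commute, while the squares of two perpendicular writes do not (Appendix A.2).

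**Decay.** The extension to decaying memories noted by Anonymous (2027) carries over. Replace $a\cdot X$ by $a\cdot(XA)$ with $\|A\|\le1$. As $A\to I$, the encoded targets converge uniformly on the compact set $\mathbb B_r$. For each $F$, the gap thus stays positive when $A$ is close enough to $I$.

## 4 Related work

The theorem, and the only earlier proof we know, are due to Anonymous (2027). We keep that paper's passage from a zero gap to exact affine maps and its use of invariance of domain. We adapt two more of its ideas. Irrationality turns a finite family into a continuous one, there through step sizes and here through an angle. A vector fixed by rotations is rescaled inside the open image, there a vector obtained from Weyl's theorem and here $F(X)+F(-X)$. The same paper constructs a three-write Thomas–Wigner rotation, which its proof of this theorem does not use.

The geometric ingredients are classical. The Thomas–Wigner angle is a hyperbolic angle defect (Rhodes & Semon, 2004), and the rotation in Proposition 2 below comes from a Lambert quadrilateral. Noncollinear boosts are well known not to commute (see Frenkel, 2015, Proposition 1). Equation (1) is the familiar fact that two point reflections compose to a translation. Midpoints and point reflections also drive the proof of the Mazur–Ulam theorem by Väisälä (2003). Hatori (2026) uses them to avoid a regularity step for isometries of bounded symmetric domains. Those two arguments assume that distances are preserved, which $F$ need not do.

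The smooth counterpart of our argument is that a symmetric space has only one connection invariant under its point reflections (Nomizu, 1954; see Gregorovič, 2012, Proposition 2.2.2), and on hyperbolic space this connection is curved. Doi (1979) gives a related obstruction to flat invariant connections on reductive spaces. These results assume a smooth structure invariant under a whole group, and we do not use them.

## 5 Discussion

**Why is no smoothness needed?** Long products of writes can leave the region where the affine identities hold. Rotations preserve every ball centered at zero, so they can be multiplied and passed to limits freely. Once the half-turns are available, the contradiction involves only finitely many states.

**Where does the dimension enter?** It makes the image of $F$ open, so that a small multiple of $F(X)+F(-X)$ encodes a state. For $K=1$, one extra coordinate already removes the obstruction (Appendix A.3).

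**How many writes are necessary?** Proposition 1 gives $2V$ for every $K$. For $K=1$, at least $V$ coordinate writes are needed, because any family that omits a value axis can be made linear (Appendix A.3). We have not determined the exact minimum.

## AI USE STATEMENT

An AI model produced this note, including its proofs. They have not been checked by a proof assistant.

# A Proof details

We use invariance of domain: a continuous injection from an open subset of $\mathbb R^n$ into $\mathbb R^n$ has open image (Hatcher, 2002, Theorem 2B.3). We also use three elementary facts.

- A finite-dimensional subspace of a normed space is closed.
- The positive powers of a plane rotation through an irrational multiple of $\pi$ are dense among the rotations of that plane.
- Every element of $SO(V)$ is a product of rotations in coordinate planes (Givens elimination).

## A.1 Products of two writes

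**Proposition 2** (Perpendicular writes). *Let $i\ne j$ and $s,t>0$, and put $p=g_i(s)g_j(t)$ and $q=g_j(s)g_i(t)$.*

*(a) If $s=t$, then $p\cdot0\ne q\cdot0$.*

*(b) If $\sinh s=\tanh t$, then $p=qR$, where $R$ rotates the $(e_i,e_j)$-plane through an angle of size $\theta(t)=\arcsin(\tanh^2t)$.*

*Proof.* Both products fix all coordinate vectors other than $e_i,e_j,f$. Write $C_t=\cosh t$ and $S_t=\sinh t$. In the basis $(e_i,e_j,f)$,

$$p=\begin{pmatrix}C_s&S_sS_t&S_sC_t\\0&C_t&S_t\\S_s&C_sS_t&C_sC_t\end{pmatrix},\qquad q=\begin{pmatrix}C_t&0&S_t\\S_sS_t&C_s&S_sC_t\\C_sS_t&S_s&C_sC_t\end{pmatrix}.$$

The $(i,1)$ entries of $p\cdot0$ and $q\cdot0$ are $S_sC_t/(C_sC_t)$ and $S_t/(C_sC_t)$. They differ when $s=t$, which gives (a).

In case (b), $S_sC_t=S_t$, so the last columns agree. Then $R=q^{-1}p$ fixes all coordinate vectors other than $e_i,e_j$. It preserves the form and has determinant one, so it is a rotation of the $(e_i,e_j)$-plane. Comparing first rows in $p=qR$ shows that the first row of $R$ is $(C_s/C_t,\ \tanh^2t,\ 0)$, which gives the angle. □

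## A.2 The positive gap

*Proof of Proposition 1.* Let $U=\{X:\|X\|<r/2\}$. Choose $t>0$ such that $\theta(t)/\pi$ is irrational and every $g_i(\lambda)$ with $0\le\lambda\le t$ moves each point of $\mathbb B_r$ by less than $r/6$. The first condition excludes only countably many $t$, and the second holds for all small $t$ by compactness. Define $s\in(0,t)$ by $\sinh s=\tanh t$. Each write in $\mathcal T_r$ then maps $U$ into $\mathbb B_r$, and each product of at most three of them maps $0$ into $U$. These choices do not involve $F$.

Suppose a continuous injective $F$ has zero gap. Subtracting a constant, assume $F(0)=0$. The maps $\Psi\circ F$ with $\Psi$ affine form a finite-dimensional, hence closed, subspace of $C(\mathbb B_r,\mathbb R^n)$. So each $a\in\mathcal T_r$ has an affine map $\Psi_a$ with

$$F(a\cdot X)=\Psi_a(F(X))\qquad(X\in\mathbb B_r). \tag{2}$$

By invariance of domain, $F(U)$ is an open neighborhood of $0$.

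**Rotations act linearly.** Let $G$ be the set of $R\in SO(V)$ for which some linear map $L_R$ satisfies $F(RX)=L_RF(X)$ on $U$. It is closed under products because $RU=U$. It is closed under limits because $F$ is uniformly continuous on $U$ and the maps $LF$ form a finite-dimensional space of bounded functions on $U$.

For $i\neq j$, take $p=qR$ from Proposition 2(b). Applying (2) twice gives affine maps with $F(p\cdot X)=\Psi_p(F(X))$ and $F(q\cdot X)=\Psi_q(F(X))$ on $U$. Since $F$ and $q$ are injective, $\Psi_q$ is injective on the open set $F(U)$, and hence invertible. From $p\cdot X=q\cdot(RX)$ we get

$$F(RX)=\Psi_q^{-1}\Psi_p(F(X))\qquad(X\in U).$$

Setting $X=0$ shows that $\Psi_q^{-1}\Psi_p$ is linear, so $R\in G$. The angle of $R$ is an irrational multiple of $\pi$, so $G$ contains every rotation of the $(e_i,e_j)$-plane. This holds for all $i\ne j$, and therefore $G=SO(V)$.

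**The encoding is odd on one-column states.** Let $X=xf^\top\in U$ and $m=F(X)+F(-X)$. Since $F(U)$ is a neighborhood of $0$, there are $\varepsilon>0$ and $Y\in U$ with $F(Y)=\varepsilon m$.

Let $y$ be any column of $Y$. As $V\ge2$, some two-dimensional subspace of $\mathbb R^V$ contains $x$ and $y$. Let $R\in SO(V)$ be the half-turn that negates this plane and fixes its orthogonal complement. It exchanges $X$ and $-X$, so $L_Rm=m$ and hence $F(RY)=F(Y)$. Injectivity gives $RY=Y$, so $y=Ry=-y$. Every column of $Y$ is thus zero, and $m=F(0)/\varepsilon=0$. We have shown

$$F(-X)=-F(X)\qquad\text{for one-column }X\in U. \tag{3}$$

**Squared writes act as translations.** Let $a\in\mathcal T_r$, and let $X$ be a one-column state such that $X$ and $Z=a\cdot X$ lie in $U$. Then $Z$ is also a one-column state, so $F(Z)$ and $F(-Z)$ have midpoint $0$. Affine maps preserve midpoints. Using (2), (1) and (3) in turn,

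$$2\Psi_a(0)=F(a\cdot Z)+F(a\cdot(-Z))=F(a^2\cdot X)+F(-X)=F(a^2\cdot X)-F(X). \tag{4}$$

Take $a=g_1(t)$ and $b=g_2(t)$. Products of at most three writes map $0$ into $U$, so (4) applies to $a$ at the states $0$ and $b^2\cdot0$, and to $b$ at the states $0$ and $a^2\cdot0$. It gives

$$F(a^2b^2\cdot0)=2\Psi_a(0)+2\Psi_b(0)=F(b^2a^2\cdot0).$$

But $a^2=g_1(2t)$ and $b^2=g_2(2t)$, so $a^2b^2\cdot0\ne b^2a^2\cdot0$ by Proposition 2(a). This contradicts the injectivity of $F$. □

## A.3 An extra coordinate or an omitted axis

The following examples support Section 5 and play no part in the proof. Let $K=1$. The encoding $z(x)=(x,1)/\sqrt{1-\|x\|^2}\in\mathbb R^{V+1}$ is continuous and injective, and $z(a\cdot x)=a\,z(x)$ for every coordinate write $a$. One extra coordinate thus makes all coordinate writes linear.

Now let $z'\in\mathbb R^V$ be $z$ with the value coordinate $z_i$ deleted, and put

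$$F(x)=\frac{\exp(z_i)}{\sqrt{1+z_i^2}}\;z'.$$

The form, restricted to the remaining coordinates, equals $-1-z_i^2$ at $z'$ and therefore $-\exp(2z_i)$ at $F(x)$. So $F(x)$ determines $z_i$, then $z'$, then $x$, and $F$ is a continuous injection into $\mathbb R^V$. Every $g_j(t)$ with $j\ne i$ fixes $z_i$ and acts linearly on $z'$, hence linearly on $F(x)$. A family of coordinate writes with a positive gap for every encoding must therefore use all $V$ value axes.
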